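# Entanglement Dynamics of SYK Hamiltonians at Large Interaction Order

Claude

*Autonomous unpublished manuscript*

## Abstract

**We let the Fock vacuum of $n$ fermionic modes evolve under a Sachdev-Ye-Kitaev (SYK) Hamiltonian with Gaussian couplings of even order $q\le n$. In the limit $n,q\to\infty$ we determine the von Neumann entropy per mode of a subsystem of any diverging size up to $n/2$. The order $q$ may diverge arbitrarily slowly. For $q=o(n)$ the answer is an explicit curve in a rescaled time, which rises from zero to the Page value and depends only on $\lim q^2/n$. For $q\propto n$ it is a Bessel series, which agrees with the GUE curve only if $q/n\to1$. For $q=o(n)$ the purity misses this growth: the time-averaged second Rényi entropy is $o(n)$ on the same time scale. The proofs use no replicas. They rest on a general inequality for pure states that depend on Gaussian parameters, which bounds the entanglement of a random subsystem from below by the entropy of the averaged state, up to an error set by the mean polynomial degree.**

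## 1 Introduction

An isolated quantum system thermalizes by entangling its parts, and the standard measure of this process is the von Neumann entropy of a subsystem. Random Hamiltonians are the natural place to look for exact answers. Vinayak and Žnidarič [1] and Chernowitz and Gritsev [2] computed the averaged reduced state and purity under GUE evolution. The latter authors found numerically that, of the physical models they tried, SYK follows the GUE most closely. They conjectured the large-dimension limit of the higher moments, and left open both the von Neumann entropy and analytic results for ensembles without unitary invariance. Here we address these questions together, for the SYK model [3].

The quench of SYK from a product state goes back to Kourkoulou and Maldacena [4]. Its second Rényi entropy was obtained by Zhang [5] from a numerical solution of saddle-point equations. Von Neumann entropies have been found by replica continuation for weakly coupled clusters [6] and Brownian models [7], and numerically for small spin versions of the model [8]. There are rigorous volume laws for eigenstates of the quartic model [9] and for shallow random circuits [10]. We know of no earlier formula, proved or heuristic, for the von Neumann entropy of an extensive part of a single SYK system during the quench.

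Our main result is such a formula. Normalize $\mathbb E H^2=1$, and let $q\to\infty$, $q/n\to0$ and $q^2/n\to\lambda\in[0,\infty]$. For a subsystem of $n_A\le n/2$ modes with $n_A\to\infty$, and any fixed $\tau>0$,

$$
\frac{S_A(t)}{n_A}\longrightarrow\int_0^\pi h\Big(\frac{1-e^{-\tau\sin\theta}}{2}\Big)\,d\mu_\lambda(\theta)
\qquad\text{at}\qquad t=\tau\,\frac{n}{4q}\sqrt{1-e^{-q^2/n}}. \tag{1}
$$

Here $h$ is the binary entropy and $\mu_\lambda$ is the limiting density of states, given in (7). It follows that a time-independent Hamiltonian of sufficiently large *fixed* order brings half of the system to any prescribed fraction, less than one, of its maximal entropy. In the usual extensive normalization, the time this takes does not grow with $n$.

The method is to expand the evolved state in Hermite polynomials of the couplings. The degree in this expansion is a finite-size version of the chord number of double-scaled SYK. Its linear growth and its relation to operator size are known at the level of the chord rules [11]; see [12] for a discussion of finite-size effects. We have to follow it to values of order $n/q$, where the system thermalizes. For this we use the approximate oscillator relation that Basu, Kothari and Midha [13] introduced to locate the spectral edge. The main new ingredient is Theorem 1, which converts a bound on the degree into a lower bound on entanglement.

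Section 2 fixes notation. The calculation then splits into a *static* part in Section 3, which expresses the entropy through the law of the degree, and a *dynamical* part in Section 4, which finds that law. Section 5 assembles the results and compares them with the GUE. Two technical lemmas are proved in the appendices.

## 2 Setup

### 2.1 Bipartite Systems

Let $\mathcal H$ be the space of $n\ge2$ qubits or fermionic modes. In the fermionic case all vectors have even parity. A subsystem $A$ is a set of $n_A$ sites, and $B$ is its complement. We will sometimes attach auxiliary registers, which are ordinary finite-dimensional tensor factors.

For a vector $\Psi$, not necessarily normalized, $\rho_X$ is its reduced matrix on $X$. Logarithms are natural, and

$$
S(X)=-\operatorname{Tr}\rho_X\log\rho_X,\qquad Z_X(\Psi)=\operatorname{Tr}\rho_X^{1+\delta},\qquad 0<\delta\le1 .
$$

With $r=2+2\delta$, the quantity $Z_X^{1/r}$ is the Schatten $r$-norm of $\Psi$, viewed as a matrix across the cut. We write $h(x)=-x\log x-(1-x)\log(1-x)$. The letter $C$ denotes absolute constants.

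Fermions need no separate treatment. Their reduced matrices are even operators, so those of disjoint sets commute. Each elementary step below concerns a partition into at most three parts, or one instance of strong subadditivity. In either case the modes can be ordered so that all sets involved are intervals, and the Jordan-Wigner transformation then identifies the fermionic reduced matrices with those of qubits (see also [14]).

### 2.2 Gaussian Parameters and Degree

Let $\psi(g)\in\mathcal H$ be a unit vector depending on $M$ independent standard Gaussians $g_I$, with square-integrable gradient. Its Hermite expansion is $\psi=\sum_k\psi_k$, where

$$
\psi_k=\frac1{\sqrt{k!}}\sum_{\mathbf I=(I_1,\dots,I_k)}\Psi_{\mathbf I}\,{:}g_{I_1}\cdots g_{I_k}{:}\,,\qquad
\Psi_{\mathbf I}=\frac1{\sqrt{k!}}\,\mathbb E\,\partial_{I_1}\cdots\partial_{I_k}\psi , \tag{2}
$$

and the colons denote Wick products. The averaged state and the mean degree are

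$$
\bar\rho=\mathbb E|\psi\rangle\langle\psi|=\sum_k\sum_{\mathbf I}|\Psi_{\mathbf I}\rangle\langle\Psi_{\mathbf I}|,\qquad
K=\sum_I\mathbb E\|\partial_I\psi\|^2=\sum_kk\,\mathbb E\|\psi_k\|^2 . \tag{3}
$$

### 2.3 The SYK Ensemble

Take Majorana operators $\gamma_1,\dots,\gamma_{2n}$ with $\{\gamma_a,\gamma_b\}=2\delta_{ab}$. Mode $j$ consists of $\gamma_{2j-1}$ and $\gamma_{2j}$, and $|0\rangle$ is the Fock vacuum. For a set $I=\{a_1<\dots<a_l\}$ of even size put $\Gamma_I=i^{l/2}\gamma_{a_1}\cdots\gamma_{a_l}$. These are Hermitian unitaries with $\Gamma_I\Gamma_{I'}=(-1)^{|I\cap I'|}\Gamma_{I'}\Gamma_I$. For even $q\le n$ define

$$
H=\frac1{\sqrt M}\sum_{|I|=q}g_I\Gamma_I,\qquad M=\binom{2n}{q},\qquad U=e^{-itH},\qquad\psi=U|0\rangle . \tag{4}
$$

We write $\varepsilon=q/n$, and $S_A(t)$ for the entropy of $A$ in $\psi$. The ensemble is invariant under permutations of the modes, so the law of $S_A(t)$ depends on $A$ only through $n_A$.

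Conjugation by $\gamma_a$ has the same effect on $U$ as reversing the signs of all $g_I$ with $a\in I$. Therefore $\mathbb E\,\partial_{I_1}\cdots\partial_{I_k}U$ has the same commutation signs with every $\gamma_a$ as $\Gamma_{I_1}\cdots\Gamma_{I_k}$, and is a multiple of it. Duhamel's formula gives $\|\partial_{I_1}\cdots\partial_{I_k}U\|\le(t/\sqrt M)^k$. Hence

$$
\frac1{\sqrt{k!}}\,\mathbb E\,\partial_{I_1}\cdots\partial_{I_k}U=f_{\mathbf I}\,\Gamma_{I_1}\cdots\Gamma_{I_k},\qquad|f_{\mathbf I}|^2\le\frac{t^{2k}}{k!}\,M^{-k}. \tag{5}
$$

The numbers $|f_{\mathbf I}|^2$ form a probability distribution on finite sequences $\mathbf I$. Let $N$ be the length of the sequence, and let $W$ be the number of occupied modes in the basis state $\Gamma_{I_1}\cdots\Gamma_{I_N}|0\rangle$. Then $N$ describes the degree of both $U$ and $\psi$. Duhamel's formula also gives

$$
K=\mathbb EN=\int_0^t\!\!\int_0^tG(s-s')\,ds\,ds'\le t^2,\qquad G(t)=\frac1M\sum_I\mathbb E\operatorname{tr}\big(U^\dagger\Gamma_IU\Gamma_I\big), \tag{6}
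$$

where $\operatorname{tr}=2^{-n}\operatorname{Tr}$.

Finally, let $\mu_0$ be the point mass at $\pi/2$, and for $0<\lambda\le\infty$ let

$$
d\mu_\lambda(\theta)=\frac2\pi\sin^2\theta\prod_{j\ge1}(1-e^{-j\lambda})\,\big|1-e^{-j\lambda+2i\theta}\big|^2\,d\theta,\qquad0\le\theta\le\pi . \tag{7}
$$

If $q^2/n\to\lambda$, the moments of $\frac12\sqrt{1-e^{-q^2/n}}\,H$ under $\mathbb E\operatorname{tr}$ converge to those of $\cos\theta$ under $\mu_\lambda$ [15].

## 3 Static Part: Entanglement from the Averaged State

### 3.1 A General Inequality

Concavity bounds the mean entanglement from above by an entropy of the averaged state. The following theorem goes in the opposite direction.

**Theorem 1.** *Let $\psi(g)$ be any random unit vector as in Section 2.2. Let $A$ be a uniformly random set of $m$ sites, independent of $g$, where $1\le m\le n/2$. Then*

$$
\frac{\mathbb E\,S(A)}{m}\ \ge\ \frac{S(\bar\rho)}n-C\sqrt{\frac{K+\log n}{n}} . \tag{8}
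$$

The randomness of $A$ is needed. A product of two independent normalized Gaussian vectors has bounded $K$ and maximally mixed $\bar\rho$, yet it has no entanglement across one particular cut.

The proof uses an approximate Shearer inequality for Rényi entropies of order close to one, which is proved in Appendix A. Here $\mathbb E_A$ is the uniform average over all $2^n$ subsets.

**Lemma 2.** *Let $\Psi\in L\otimes\mathcal H\otimes R$ have norm at most one. Suppose that its reduced matrix on $\mathcal H$ is at most $e^{-s}$, with $0\le s\le n$. Then, whatever the dimensions of $L$ and $R$,*

$$
\mathbb E_AZ_{LA}(\Psi)\le e^2(n+1)^8\,e^{-\delta s/2+4\delta^2n}.
$$

We transfer this to Gaussian polynomials by decoupling and an iterated noncommutative Khintchine inequality, a standard combination [16].

**Lemma 3.** *Let $\varphi$ be of the form (2), of pure degree $k$. Suppose that $\mathbb E\|\varphi\|^2\le1$ and $\mathbb E|\varphi\rangle\langle\varphi|\le e^{-s}$, with $0\le s\le n$. Then*

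$$
\mathbb E_A\mathbb E_g\,Z_A(\varphi)\le C^{k+1}(n+1)^8\,e^{-\delta s/2+4\delta^2n}.
$$

*Proof.* Regard the coefficients of $\varphi$ as a vector $\Psi\in\mathcal H\otimes R_1\otimes\dots\otimes R_k$, with $R_l=\mathbb C^M$. Its reduced matrix on $\mathcal H$ is $\mathbb E|\varphi\rangle\langle\varphi|$. Write $g=k^{-1/2}(g^1+\dots+g^k)$ with independent standard Gaussian vectors $g^l$. Then

$$
\varphi=\sqrt{k^k/k!}\ \,\mathbb E\Big[\sum_{\mathbf I}\Psi_{\mathbf I}\,g^1_{I_1}\cdots g^k_{I_k}\,\Big|\,g\Big].
$$

Lust-Piquard's inequality states that for $2\le r\le4$ and any matrices $T_I$,

$$
\mathbb E\Big\|\sum_Ig_IT_I\Big\|_r^r\le C\operatorname{Tr}\Big(\sum_IT_IT_I^\dagger\Big)^{r/2}+C\operatorname{Tr}\Big(\sum_IT_I^\dagger T_I\Big)^{r/2}.
$$

The two terms place the register carrying the index $I$ on one side of the cut or the other. We use Jensen's inequality and $k^k/k!\le e^k$, and then apply this bound once for each $g^l$:

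$$
\mathbb E_gZ_A(\varphi)\le C^k\sum_{T\subseteq\{1,\dots,k\}}Z_{AR_T}(\Psi),\qquad R_T=\bigotimes_{l\in T}R_l . \tag{9}
$$

Now apply Lemma 2 with $L=R_T$. ∎

*Proof of Theorem 1.* We first take $A$ uniform among all subsets. Let $\Sigma=\min(-\log\bar\rho,\,n)$. This operator commutes with the degree, so the two have a joint distribution in $\psi$, viewed as a unit vector of $L^2(\mathbb R^M;\mathcal H)$ with Gaussian measure. For a large constant $C_1$, define the random variable

$$
Y=\tfrac12\Sigma-\Delta_k,\qquad\Delta_k=C_1\sqrt{n(k+\log n)},
$$

where $k$ is the degree. Truncating $-\log\bar\rho$ at $n$ lowers its mean by at most $2^ne^{-n}\le1$. By Jensen's inequality,

$$
\mathbb EY\ge\tfrac12S(\bar\rho)-1-C_1\sqrt{n(K+\log n)} .
$$

Fix $0\le y\le n$. The component of $\psi$ on which $Y>y$ is

$$
\psi'=\sum_k\varphi_k,\qquad\varphi_k=\mathbf 1(\Sigma>s_k)\,\psi_k,\qquad s_k=2y+2\Delta_k .
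$$

A term vanishes unless $s_k<n$, and in that case $k+\log n<n$. So there are at most $n$ terms. Each satisfies the hypotheses of Lemma 3 with $s=s_k$, and we may choose $\delta=\sqrt{(k+\log n)/n}$.

Let $P_y$ project onto the eigenvalues of $\rho_A(\psi(g))$ that are at least $e^{-y}$. Its rank is at most $e^y$, so Hölder's inequality gives

$$
\|P_y\varphi_k\|^{2(1+\delta)}\le e^{\delta y}Z_A(\varphi_k).
$$

By Lemma 3, the mean of the right side is at most $C^{k+1}(n+1)^8e^{-(C_1-4)(k+\log n)}$. This is at most $n^{-8}$ if $C_1$ is large enough. Thus $\mathbb E\|P_y\varphi_k\|^2\le n^{-4}$, and $\mathbb E\|P_y\psi'\|^2\le n^{-2}$. The triangle inequality now yields

$$
\mathbb E\|P_y\psi\|^2\le\big(\mathbb P(Y\le y)^{1/2}+1/n\big)^2\le\mathbb P(Y\le y)+3/n .
$$

Since $S(A)=\int_0^\infty(1-\|P_y\psi\|^2)\,dy$ and $Y\le n$, integration over $[0,n]$ gives

$$
\mathbb E_A\mathbb E_gS(A)\ge\mathbb EY-3\ge\tfrac12S(\bar\rho)-C\sqrt{n(K+\log n)} . \tag{10}
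$$

Let $\sigma(m)$ be the mean entropy of a uniformly random set of $m$ sites. It vanishes at $0$, is symmetric about $n/2$, and is concave by strong subadditivity. So its maximum is $\sigma(\lfloor n/2\rfloor)$, which is at least the left side of (10). Concavity also gives $\sigma(m)/m\ge2\sigma(\lfloor n/2\rfloor)/n$ for $m\le n/2$. This proves (8). ∎

### 3.2 Application to SYK

For the SYK quench the upper and lower bounds meet whenever $K=o(n)$.

**Proposition 4.** *For the state (4) and $1\le n_A\le n/2$,*

$$
-C\sqrt{\frac{K+\log n}n}\ \le\ \frac{\mathbb ES_A(t)}{n_A}-\mathbb E\,h\Big(\frac Wn\Big)\ \le\ \frac{\log(n_A+1)}{n_A}.
$$

*Proof.* By (3), (5) and permutation invariance, $\bar\rho$ is diagonal in the occupation basis and uniform given $W$. Hence

$$
S(\bar\rho)\ge\mathbb E\log\binom nW\ge n\,\mathbb Eh(W/n)-\log(n+1),
$$

and Theorem 1 gives the lower bound. If $W_A$ counts the occupied modes in $A$, then

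$$
\mathbb ES_A\le S(\bar\rho_A)\le\log(n_A+1)+n_A\,\mathbb Eh(W_A/n_A).
$$

The upper bound follows from the concavity of $h$ and $\mathbb E[W_A/n_A\mid W]=W/n$. ∎

The occupation is in turn fixed by the degree. For a uniformly random $q$-set $I$, put

$$
z=\mathbb E(-1)^{|I\cap\{1,2\}|}=1-\frac{2q(2n-q)}{n(2n-1)}=(1-\varepsilon)^2+O(\varepsilon/n).
$$

**Lemma 5.** *Suppose that $q\to\infty$, $t^2=O(n)$ and $K=O(n/q)$. Then $W/n-(1-z^N)/2\to0$ in probability.*

*Proof.* If $I_1,\dots,I_k$ were independent and uniform, $W/n$ would have mean $(1-z^k)/2$. Reveal their $kq$ elements one at a time. Two choices of the next element can be coupled by a transposition, so that the final sets differ by at most one replaced element. This changes $W$ by at most $2$. By Azuma's inequality, a deviation of $W/n$ by more than $\eta$ then has probability at most $2e^{-\eta^2n^2/(8kq)}$.

By (5), the true weight of a sequence is at most $t^{2k}/k!$ times its uniform weight. So, for any $D$, the true probability of such a deviation is at most

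$$
\frac KD+2e^{-\eta^2n^2/(8Dq)}\sum_{k\le D}\frac{t^{2k}}{k!}\ \le\ \frac KD+2e^{-\eta^2n^2/(8Dq)}\,q^De^{t^2/q}.
$$

Take $D=cn/q$. Since $q\to\infty$, we have $q^De^{t^2/q}=e^{o(n)}$, and the last term tends to zero. Then let $c\to\infty$. ∎

## 4 Dynamical Part: Growth of the Degree

### 4.1 The Oscillator Relation

We work in the Hilbert space of even operator-valued functions of $g$, with inner product $\mathbb E\operatorname{tr}(F^\dagger F')$. Let $\Omega$ be the constant identity operator. Let $\Gamma_I$ act by left multiplication, and set

$$
c_I=\Gamma_I\partial_I,\qquad b=\frac1{\sqrt M}\sum_Ic_I,\qquad\mathsf N=\sum_Ic_I^\dagger c_I .
$$

Since $\partial_I^\dagger=g_I-\partial_I$, multiplication by $H$ is $b+b^\dagger$. The operator $\mathsf N$ is the degree, and its distribution in $U=e^{-itH}\Omega$ is the law of $N$. All $g$-derivatives of $U$ are bounded, so $U$ lies in the domain of every polynomial in these operators.

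Let $Q=\mathbb E(-1)^{|I\cap I'|}$ for independent uniform $q$-sets, and define $\mathsf R$ by

$$
bb^\dagger=1+Q\,b^\dagger b+\mathsf R . \tag{11}
$$

Relation (11), and the idea of bounding $\mathsf R$ through the spectrum of the matrix of commutation signs, are due to [13]. We need a wider range of $q$ than is treated there, so Appendix B gives a full proof of the next lemma.

**Lemma 6.** *(a) Suppose that $\varepsilon\to0$. Then $Q=\exp(-(1+o(1))q^2/n)$. For large $n$,*

$$
-\varepsilon\mathsf N\le\mathsf R\le\varepsilon^2\mathsf N,\qquad\frac1M\sum_{|I|=q}(-1)^{|I\cap T|}\ge-(32\varepsilon)^{q/2}\quad\text{for every set }T .
$$

*(b) Suppose that $\varepsilon\to\alpha\in(0,1]$. Then $Q\to0$ and $\pm\mathsf R\le o(1)\,\mathsf N$.*

### 4.2 Ballistic Growth

In this subsection $q\to\infty$, $\varepsilon\to0$ and $q^2/n\to\lambda\in[0,\infty]$. Put

$$
E_0=\frac2{\sqrt{1-Q}},\qquad\ell=\frac{1+Q}{1-Q},\qquad u=E_0t .
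$$

By Lemma 6, $1-Q=(1+o(1))(1-e^{-q^2/n})$. In particular $\varepsilon\ell=O(q/n+1/q)\to0$.

**Proposition 7.** *If $2\varepsilon E_0t\to\tau\in(0,\infty)$, then $K=O(n/q)$, and $2\varepsilon N$ converges in distribution to $\tau\sin\theta$ with $\theta\sim\mu_\lambda$.*

The idea is that the velocity of the degree reaches the largest value allowed by its energy well before thermalization. The mean velocity can hardly decrease afterwards, so the velocity stays at that value.

*Proof.* Define

$$
\mathsf X=\frac{b+b^\dagger}{E_0},\qquad\mathsf V=\frac{i(b-b^\dagger)}{E_0},\qquad\mathsf F=\frac{2[b,b^\dagger]}{E_0^2}.
$$

Write $U_u=e^{-iu\mathsf X}\Omega$, and $\langle\cdot\rangle$ for expectations in $U_u$. The distribution of $\mathsf X$ is conserved, and its moments converge to those of $\cos\theta$. Direct computation and (11) give

$$
i[\mathsf X,\mathsf N]=\mathsf V,\qquad i[\mathsf V,\mathsf N]=-\mathsf X,\qquad i[\mathsf X,\mathsf V]=\mathsf F,\qquad[\mathsf F,\mathsf N]=0,
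$$

$$
\mathsf X^2+\mathsf V^2+\ell\,\mathsf F=1+\mathsf R . \tag{12}
$$

The first commutator and $\mathsf N\Omega=0$ imply

$$
\mathsf NU_u=\int_0^ue^{-i(u-u')\mathsf X}\,\mathsf VU_{u'}\,du' . \tag{13}
$$

*Step 1: a priori bounds.* Let $\beta_k$ be the norm of $bb^\dagger$ on degree $k$. It equals the norm of $b^\dagger b$ on degree $k+1$. By (11), $\beta_0=1$ and $\beta_k\le1+Q\beta_{k-1}+\varepsilon^2k$. Hence $\beta_k\le(1+\varepsilon^2k)/(1-Q)$, and

$$
\mathsf X^2+\mathsf V^2=\tfrac12(1-Q)(bb^\dagger+b^\dagger b)\le1+\varepsilon^2\mathsf N . \tag{14}
$$

In particular $\|\mathsf X^D\Omega\|\le(1+\varepsilon\sqrt D)^D$ for every integer $D$.

Suppose that $u_*\to\infty$ with $\varepsilon u_*=O(1)$. For large $n$, all $u\le u_*$ and all $D\ge10u_*$, Taylor's formula gives

$$
\Big\|U_u-\sum_{j<D}\frac{(-iu\mathsf X)^j}{j!}\Omega\Big\|\le\Big(\frac{eu_*}D+\frac{e\varepsilon u_*}{\sqrt D}\Big)^D\le e^{-D}. \tag{15}
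$$

The sum has degree less than $D$. So every moment of $\mathsf N/u_*$ is bounded, which proves $K=O(n/q)$. Together with (14), it also shows that $\|\mathcal PU_u\|=O(1)$ for every fixed polynomial $\mathcal P$ in $\mathsf X$, $\mathsf V$ and $\mathsf N/u_*$.

*Step 2: an intermediate time.* Put $u_1=\ell(\varepsilon\ell)^{-1/4}$. Then

$$
u_1\to\infty,\qquad\ell/u_1\to0,\qquad\varepsilon u_1\to0,\qquad\varepsilon u_1^2/\ell\to0 .
$$

Let $\omega=1-\langle\mathsf X^2\rangle$. From (12), (14) and Lemma 6 we get $\ell\mathsf F\ge-2\varepsilon\mathsf N$. Therefore, uniformly on $[0,u_1]$,

$$
\langle\mathsf V^2\rangle=\omega-\ell\frac d{du}\langle\mathsf V\rangle+o(1),\qquad\langle\mathsf V^2\rangle\le\omega+o(1),\qquad\langle\mathsf{NF}\rangle\ge-o(1).
$$

Set $\mathsf Y=\mathsf N/u_1$, and integrate the virial identity

$$
\frac d{du}\langle\mathsf{NV}+\mathsf{VN}\rangle=2\langle\mathsf V^2\rangle+2\langle\mathsf{NF}\rangle .
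$$

At $u=u_1$ this gives $\langle\mathsf{YV}+\mathsf{VY}\rangle\ge2\omega-o(1)$, while (13) gives $\langle\mathsf Y^2\rangle\le\omega+o(1)$. Thus

$$
0\le\|(\mathsf V-\mathsf Y)U_{u_1}\|^2\le\langle\mathsf V^2\rangle-\omega+o(1)\le o(1).
$$

In particular $\langle\mathsf V^2\rangle=\omega+o(1)$ at this time. So the positive operator $\mathsf T=1+\varepsilon^2\mathsf N-\mathsf X^2-\mathsf V^2$ has mean $o(1)$, and $\langle\mathsf T^2\rangle^2\le\langle\mathsf T\rangle\langle\mathsf T^3\rangle\to0$.

Write $\mathcal P\approx\mathcal P'$ if $\|(\mathcal P-\mathcal P')U_{u_1}\|\to0$. We have shown that $\mathsf Y\approx\mathsf V$ and $\mathsf V^2\approx1-\mathsf X^2$. By Step 1 and Cauchy-Schwarz, such relations may be multiplied on the left by any fixed polynomial in $\mathsf X,\mathsf V,\mathsf Y$. The commutators of $\mathsf Y$ with $\mathsf X$ and $\mathsf V$ carry a factor $1/u_1$. Hence

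$$
\mathsf Y^2\approx\mathsf{YV}\approx\mathsf{VY}\approx\mathsf V^2\approx1-\mathsf X^2,
$$

and by induction $\mathsf Y^{2j}\approx(1-\mathsf X^2)^j$. The moments of $\mathsf Y^2$ therefore converge to those of $\sin^2\theta$. As $\mathsf Y\ge0$, we conclude that

$$
\frac1{u_1}\int_0^{u_1}\langle\mathsf V\rangle\,du=\langle\mathsf Y\rangle_{u_1}\longrightarrow\bar v:=\int\sin\theta\,d\mu_\lambda . \tag{16}
$$

*Step 3: the mean velocity persists.* Let $u_2=E_0t$ be the final time, so that $\varepsilon u_2\to\tau/2$ and $u_1/u_2\to0$. The map $F\mapsto M^{-1}\sum_I\Gamma_IF\Gamma_I$ has the orthonormal eigenvectors $\Gamma_T$, with eigenvalues $M^{-1}\sum_I(-1)^{|I\cap T|}$. By (6) and Lemma 6,

$$
\frac d{du}\langle\mathsf V\rangle=\frac{2G}{E_0^2}\ge-(32\varepsilon)^{q/2}=-o(1/u_2).
$$

With (16), this gives $\langle\mathsf V\rangle\ge\bar v-o(1)$ uniformly on $[u_1,u_2]$.

*Step 4: the velocity is pinned.* Let $D=\lceil10u_2\rceil$. Let $\tilde{\mathsf X}$ and $\tilde{\mathsf V}$ be the compressions of $\mathsf X$ and $\mathsf V$ to degrees at most $D$, and put $\tilde U_u=e^{-iu\tilde{\mathsf X}}\Omega$. Since $\tilde{\mathsf X}^j\Omega=\mathsf X^j\Omega$ for $j\le D$, the bound (15) holds for $\tilde U_u$ as well. Thus $\|\tilde U_u-U_u\|\le2e^{-D}$ for $u\le u_2$, and the conclusion of Step 3 holds for $\tilde{\mathsf V}$ in $\tilde U_u$.

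By (14), $\tilde{\mathsf X}^2+\tilde{\mathsf V}^2\le1+\varepsilon^2D=1+o(1)$. Define the conserved operator

$$
\nu=\big(1+\varepsilon^2D-\tilde{\mathsf X}^2\big)^{1/2}.
$$

Its distribution converges to that of $\sin\theta$. The square root is operator monotone, so $0\le\nu-\tilde{\mathsf V}\le3$ for large $n$. Hence, uniformly on $[u_1,u_2]$,

$$
\|(\nu-\tilde{\mathsf V})\tilde U_u\|^2\le3\,\langle\tilde U_u,(\nu-\tilde{\mathsf V})\tilde U_u\rangle=o(1).
$$

Formula (13) also holds for the compressed operators. It gives

$$
\Big\|\Big(\frac{\mathsf N}{u_2}-\nu\Big)\tilde U_{u_2}\Big\|\le\frac1{u_2}\int_0^{u_2}\|(\tilde{\mathsf V}-\nu)\tilde U_u\|\,du\longrightarrow0 .
$$

On degrees at most $D$, both $\mathsf N/u_2$ and $\nu$ are uniformly bounded. Their commutator tends to zero in norm, because $\|[\mathsf N/u_2,\tilde{\mathsf X}]\|\to0$ and $\nu$ can be approximated uniformly by fixed polynomials in $\tilde{\mathsf X}$. By induction, all moments of $\mathsf N/u_2$ and $\nu$ have the same limits. Since $2\varepsilon u_2\to\tau$, the proposition follows. ∎

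## 5 Final Results and Discussion

### 5.1 Dynamical Von Neumann Entropy

**Theorem 8.** *Consider the quench (4) with $n\to\infty$, $q\to\infty$, $q/n\to0$ and $q^2/n\to\lambda\in[0,\infty]$. Let $n_A\to\infty$ with $n_A\le n/2$, and suppose that*

$$
\frac{4qt}{n\sqrt{1-e^{-q^2/n}}}\longrightarrow\tau\in(0,\infty).
$$

*Then, in mean square over the couplings,*

$$
\frac{S_A(t)}{n_A}\longrightarrow s_\lambda(\tau)=\int_0^\pi h\Big(\frac{1-e^{-\tau\sin\theta}}2\Big)\,d\mu_\lambda(\theta).
$$

*Proof.* The condition on $t$ says that $2\varepsilon E_0t\to\tau$, and it implies $t^2=O(n)$. By Proposition 7, $K=O(n/q)=o(n)$, and $z^N=e^{-(2+o(1))\varepsilon N}$ converges in distribution to $e^{-\tau\sin\theta}$. Lemma 5 and Proposition 4 give convergence of the mean.

For the variance we use the bound of Hastings and O'Donnell [17]: for all coefficients $a_T$,

$$
\Big\|\sum_{|T|=4}a_T\Gamma_T\Big\|^2\le Cn^2\sum_T|a_T|^2 .
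$$

Equivalently, $\sum_{|T|=4}|\langle\phi,\Gamma_T\phi'\rangle|^2\le Cn^2$ for unit vectors $\phi,\phi'$. Generate a uniform $q$-set as a uniform $(q-4)$-set $I_0$ together with four of the at least $n$ remaining indices. Absorbing $\Gamma_{I_0}$ into $\phi$, we get

$$
\frac1M\sum_{|I|=q}|\langle\phi,\Gamma_I\phi'\rangle|^2\le\frac C{n^2}.
$$

The entropy is Lipschitz in $g$, and almost everywhere

$$
\partial_IS_A=-2\operatorname{Re}\langle(\log\rho_A)\psi,\partial_I\psi\rangle,\qquad\partial_I\psi=\frac{-i}{\sqrt M}\int_0^te^{-i(t-s)H}\Gamma_I\psi(s)\,ds .
$$

Also $\|(\log\rho_A)\psi\|^2=\operatorname{Tr}\rho_A\log^2\rho_A\le Cn_A^2$. The Gaussian Poincaré inequality yields

$$
\operatorname{Var}\big(S_A(t)/n_A\big)\le Ct^2/n^2\longrightarrow0 . \tag{17}
$$

∎

The curve $s_\lambda$ increases from $0$ to the Page value $\log2$ [18]. Since $\log2-h((1-x)/2)$ is comparable to $x^2$, the deficit at large $\tau$ is of order $e^{-2\tau}$ for $\lambda=0$ and of order $\tau^{-3}$ for $\lambda>0$. The power law comes from the spectral edges, where the velocity vanishes.

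No rate is imposed on $q\to\infty$, so the theorem also constrains Hamiltonians of fixed order.

**Corollary 9.** *For all $\tau,\eta>0$ there is $q_0$ with the following property. For every fixed even $q\ge q_0$, and $n_A\to\infty$ with $n_A\le n/2$,*

$$
\limsup_{n\to\infty}\ \mathbb E\,\Big|\frac{S_A(\tau\sqrt n/4)}{n_A}-h\Big(\frac{1-e^{-\tau}}2\Big)\Big|\le\eta .
$$

*Proof.* Otherwise we could choose violating instances with $q\to\infty$, $n\ge q^3$ and $n_A\to\infty$. This contradicts Theorem 8 with $\lambda=0$. ∎

In the extensive normalization of [3] the Hamiltonian is asymptotically $(\mathcal J\sqrt n/q)H$. The time in Corollary 9 then becomes $q\tau/(4\mathcal J)$, which does not depend on $n$.

### 5.2 Bessel Function Limit: Comparison to the GUE

For a GUE Hamiltonian with $\mathbb EH^2=1$, unitary invariance writes the state as $a|0\rangle+\sqrt{1-|a|^2}\,\phi$, with $\phi$ Haar distributed orthogonally to $|0\rangle$. Since $|a|^2\to(J_1(2t)/t)^2$ [1, 2], Page's estimate gives the entropy per qubit

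$$
s_{\rm GUE}(t)=\Big(1-\frac{J_1(2t)^2}{t^2}\Big)\log2 .
$$

**Theorem 10.** *Consider the quench (4) with $q\le n$ and $q/n\to\alpha\in(0,1]$. Let $n_A\to\infty$ with $n_A\le n/2$, and fix $t>0$. Then, in mean square,*

$$
\frac{S_A(t)}{n_A}\longrightarrow\sum_{k\ge1}\frac{(k+1)^2J_{k+1}(2t)^2}{t^2}\ h\Big(\frac{1-(1-\alpha)^{2k}}2\Big).
$$

*The limit equals $s_{\rm GUE}(t)$ if $\alpha=1$, and is strictly smaller otherwise.*

*Proof.* Cauchy-Schwarz gives $b^\dagger b\le\mathsf N$. By Lemma 6(b), $bb^\dagger=1+o(1)$ on each fixed degree. So the vectors $e_k=(b^\dagger)^k\Omega$, of degree $k$, satisfy

$$
\|e_k\|\to1,\qquad He_k=e_{k+1}+e_{k-1}+o(1),\qquad e_{-1}=0 .
$$

The Taylor series of $U$ converges uniformly in $n$, since $\|H^j\Omega\|\le2^j\sqrt{j!}$. In the limit, $H$ is therefore hopping on a half-line, with amplitudes $(-i)^k(k+1)J_{k+1}(2t)/t$. Their squared moduli give the limiting law of $N$.

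As $K\le t^2$ and $z\to(1-\alpha)^2$, the formula follows from Lemma 5, Proposition 4 and (17). The weights with $k\ge1$ sum to $1-J_1(2t)^2/t^2>0$, which gives the last claim. ∎

Thus the SYK entropy follows the GUE only when each term of the Hamiltonian contains asymptotically half of all Majorana operators.

### 5.3 Purity and Higher Moments

The integer moments behave differently. Part (a) below shows that the limit conjectured in [2] for the GUE already holds for SYK when $q\gg\sqrt n$. Part (b) uses the analyticity of the return amplitude, an idea applied to scrambling bounds in [19].

**Proposition 11.** *(a) Let $q\le n$, $q^2/n\to\infty$ and $n_A/n\to f\in(0,\frac12]$. For fixed $t>0$ and fixed $m\ge2$,*

$$
\mathbb E\operatorname{Tr}\rho_A^m\longrightarrow\big(J_1(2t)^2/t^2\big)^m .
$$

*(b) Under the hypotheses of Theorem 8,*

$$
\frac1t\int_0^t\mathbb E\big[-\log\operatorname{Tr}\rho_A(s)^2\big]\,ds=O\big(n/q+\sqrt n\big)=o(n).
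$$

*Proof.* (a) By (5), $\psi_0=(\mathbb E\operatorname{tr}U)|0\rangle$, and $\mathbb E\operatorname{tr}U\to J_1(2t)/t$ by the semicircle law. The tail in the degree is uniformly small because $K\le t^2$. Schatten norms decrease with their index, so it suffices to show that $\mathbb EZ_A(\psi_k)\to0$ for $\delta=1$ and each fixed $k\ge1$.

Apply (9). Split each sequence $\mathbf I$ into its entries $\mathbf i$ in $T$ and its entries $\mathbf j$ outside $T$. Then $Z_{AR_T}$ is a sum over $M^{2k}$ choices of $(\mathbf i,\mathbf i',\mathbf j,\mathbf j')$, and each term is $O(M^{-2k})$ by (5). A term vanishes unless $\mathbf i$ and $\mathbf i'$ flip the same modes of $B$, and $\mathbf j$ and $\mathbf j'$ flip the same modes of $A$.

Since $k\ge1$, fixing all but one of the sets prescribes the flip pattern of that set on $A$ or on $B$. For a uniform $q$-set, a nonconstant pattern has probability at most $1/n_A$ by symmetry. A constant pattern has probability $o(1)$ by Chebyshev's inequality: the number of flips in the region has variance $O(q)$, and its mean is of order $q$ and at most $\frac12+o(1)$ times the size of the region. Hence $Z_{AR_T}\to0$.

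(b) Let $a(s)=\langle0|e^{-isH}|0\rangle$. Then $\operatorname{Tr}\rho_A(s)^2\ge|a(s)|^4$. The function $a(s)e^{i\|H\|s}$ is analytic and bounded by one in the upper half-plane, and its modulus at $s=it$ is at least $e^{-2\|H\|t}$. The Poisson inequality for its logarithm, with $|a(-s)|=|a(s)|$, gives

$$
\frac1{\pi t}\int_0^t-\log|a(s)|\,ds\le\frac1\pi\int_{\mathbb R}\frac{-t\log|a(s)|}{s^2+t^2}\,ds\le2\|H\|t .
$$

By (14),

$$
\mathbb E\|H\|\le\big(2^n\|H^n\Omega\|^2\big)^{1/2n}\le\sqrt2\,E_0\,(1+q/\sqrt n).
$$

Since $E_0t=O(n/q)$, the claim follows. ∎

### 5.4 Conclusions and Outlook

The resemblance between SYK and the GUE depends on what is measured. For $\sqrt n\ll q\ll n$, the integer moments follow the GUE at times of order one, while the von Neumann entropy density rises on the much longer scale $n/q$. For all $1\ll q\ll n$, half of the system acquires extensive entropy while its time-averaged second Rényi entropy is still subextensive.

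Our results concern the leading order of the entropy at fixed $\tau$. They do not give the curve at small fixed order such as $q=4$, where the error in Theorem 1 is not small. That theorem uses nothing about SYK, however. It applies to any Gaussian ensemble, including spin and time-dependent Hamiltonians, and reduces the lower bound on entanglement to estimates of the averaged state and the mean degree.

## Appendix A: Rényi Entropies of Random Subsystems

### A.1 Moving One Site

Part (a) of the next lemma is weak subadditivity of Rényi entropies, and part (c) is a continuity bound of Alicki-Fannes type [20]. All three parts follow from one observation.

**Lemma 12.** *Let $0\ne\Psi\in X\otimes\mathbb C^2\otimes Y$.*

*(a) $|\log Z_X-\log Z_Y|\le\delta\log2$.*

*(b) The unit vectors $\rho_X^{\delta/2}\Psi/\sqrt{Z_X}$ and $\rho_Y^{\delta/2}\Psi/\sqrt{Z_Y}$ are at distance at most $\delta$.*

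*(c) On unit vectors, $S(Y)-S(X)$ is Lipschitz with constant $2\pi$.*

*Proof.* The commuting operators $\rho_X$ and $\rho_Y$ have a joint spectral measure in $\Psi$, supported on pairs $x,y>0$. Let $\int$ denote integration against it. The reduced matrix of $\rho_Y^{-1/2}\Psi$ on $X\otimes\mathbb C^2$ is a projector. So for every $\phi\ge0$,

$$
\int\phi(x)\,\frac xy\le2\operatorname{Tr}\big[\phi(\rho_X)\rho_X\big]=2\int\phi(x), \tag{18}
$$

and the same holds with $x$ and $y$ exchanged.

(a) Under the probability weight $x^\delta/Z_X$, the mean of $x/y$ is at most $2$, and the mean of $(x/y)^{-\delta}$ is $Z_Y/Z_X$. Jensen's inequality gives $Z_Y/Z_X\ge2^{-\delta}$. The other direction is symmetric.

(b) Put $v=\rho_X^{\delta/2}\Psi$ and $w=\rho_Y^{\delta/2}\Psi$. For $x\ge y$,

$$
(x^{\delta/2}-y^{\delta/2})^2\le\frac{\delta^2}4x^\delta\log^2\frac xy\le\frac{\delta^2}4x^\delta\,\frac xy .
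$$

By (18), $\|v-w\|^2\le\frac12\delta^2(\|v\|^2+\|w\|^2)$. Hence $\langle v,w\rangle\ge(1-\delta^2/2)\|v\|\|w\|$, which is the claim.

(c) Along a great circle the eigenvalues of the reduced matrices are analytic. Except at finitely many points, the derivative of $S(Y)-S(X)$ is $2\operatorname{Re}\langle\dot\Psi,(\log\rho_X-\log\rho_Y)\Psi\rangle$. By (18),

$$
\int\log^2\frac xy\le\int\Big(\frac xy+\frac yx\Big)\le4,
$$

so this derivative is at most $4\|\dot\Psi\|$ in modulus. The shorter arc between two unit vectors is at most $\pi/2$ times their distance. ∎

### A.2 Proof of Lemma 2

Rényi entropies do not satisfy strong subadditivity. We apply it instead to the von Neumann entropy of a tilted vector, which depends only weakly on whether any one site belongs to $A$.

*Step 1.* Suppose that $0<\|\Psi\|\le1$, $\rho_L\le e^{-a}$ and $\rho_R\le e^{-a'}$, with $0\le a,a'\le n$. We claim that

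$$
\mathbb E_AZ_{LA}\le e^{-\delta(a+a')/2+3\delta^2n}. \tag{19}
$$

Put $F(A)=-\log Z_{LA}$, and define the unit vector

$$
\Phi_A=e^{F/2}\rho_{LA}^{\delta/2}\Psi=e^{F/2}\rho_{BR}^{\delta/2}\Psi .
$$

Its reduced matrix on $LA$ is $\tilde\rho=e^F\rho_{LA}^{1+\delta}$. Since $\operatorname{Tr}\rho_{LA}\le1$, we have $-\operatorname{Tr}\tilde\rho\log\rho_{LA}\ge S(\tilde\rho)$. Thus $S(\tilde\rho)\ge(1+\delta)S(\tilde\rho)-F$.

Since $\rho_{LA},\rho_{BR}\le1$, the reduced matrices of $\Phi_A$ on $L$ and $R$ are at most $e^F\rho_L$ and $e^F\rho_R$. Altogether,

$$
S_{\Phi_A}(LA)\le F/\delta,\qquad S_{\Phi_A}(L)\ge a-F,\qquad S_{\Phi_A}(R)\ge a'-F . \tag{20}
$$

For a unit vector $\Phi$ let $d_i(\Phi)=S_\Phi(L,1,\dots,i)-S_\Phi(L,1,\dots,i-1)$. These increments sum to $S_\Phi(R)-S_\Phi(L)$. Let $\xi_i=1$ for $i\in A$, and $\xi_i=-1$ otherwise. By strong subadditivity,

$$
S_\Phi(LA)\ge S_\Phi(L)+\sum_{i\in A}d_i(\Phi)=\frac{S_\Phi(L)+S_\Phi(R)}2+\frac12\sum_i\xi_i\,d_i(\Phi). \tag{21}
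$$

Take $\Phi=\Phi_A$. Changing the membership of site $i$ moves $\Phi_A$ by at most $\delta$, by Lemma 12(b). It therefore changes $d_i(\Phi_A)$ by at most $2\pi\delta$, by Lemma 12(c). Hence $|\mathbb E_A\,\xi_id_i(\Phi_A)|\le\pi\delta$. Averaging (21) and using (20),

$$
\Big(1+\frac1\delta\Big)\mathbb E_AF\ge\frac{a+a'}2-\frac\pi2\delta n .
$$

As $a+a'\le2n$, this gives $\mathbb E_AF\ge\delta(a+a')/2-(1+\pi/2)\delta^2n$.

By Lemma 12(a), changing one site changes $F$ by at most $\delta$. The bounded differences inequality gives $\mathbb E_Ae^{-F}\le\exp(-\mathbb E_AF+\delta^2n/8)$, which proves (19).

*Step 2.* Now let $\Psi$ be as in Lemma 2. For $a=0,\dots,n-1$, let $P_a$ project onto the eigenvalues of $\rho_L$ in $(e^{-a-1},e^{-a}]$, and let $P_n$ project onto the rest. Define $P'_{a'}$ in the same way for $\rho_R$, and put $\Psi_{aa'}=P_aP'_{a'}\Psi$.

If $a+a'\ge(1-\delta)s$, then (19) gives $\mathbb E_AZ_{LA}(\Psi_{aa'})\le e^{-\delta s/2+4\delta^2n}$.

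Otherwise $a,a'<n$, and the two projectors have ranks at most $e^{a+1}$ and $e^{a'+1}$. The matrix $\rho_{LR}$ has the same nonzero spectrum as the reduced matrix on $\mathcal H$, so $\rho_{LR}\le e^{-s}$. Hence

$$
Z_{LA}(\Psi_{aa'})\le\|\Psi_{aa'}\|^2\le e^{a+a'+2-s}\le e^{2-\delta s}.
$$

Finally, $(\mathbb E_AZ_{LA})^{1/r}$ is a norm, $r\le4$, and $\Psi$ is the sum of the $(n+1)^2$ vectors $\Psi_{aa'}$. The triangle inequality completes the proof. ∎

## Appendix B: Commutation Signs

Here we prove Lemma 6.

*Krawtchouk polynomials.* Let $T$ be a subset of a $p$-element set, and put $x=1-2|T|/p$. Let $\kappa_j(x)=\mathbb E(-1)^{|I\cap T|}$ for a uniform $j$-subset $I$. Toggling a uniformly chosen element in or out of $I$ shows that

$$
p\,x\,\kappa_j=(p-j)\kappa_{j+1}+j\,\kappa_{j-1}.
$$

For $q\le p/2$, it follows that $\kappa_q$ is a polynomial of degree $q$ with leading coefficient in $[1,2^q]$. Its roots $x_i$ are the eigenvalues of a symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{j(p-j+1)}/p$, $1\le j<q$. So they are real, and $|x_i|\le2\sqrt{q/p}$.

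Take $p=2n$ and $\varepsilon\to0$, so that $|x_i|\le\sqrt{2\varepsilon}$. Since $q$ is even, $\kappa_q$ is positive outside $[-\sqrt{2\varepsilon},\sqrt{2\varepsilon}]$. Inside this interval, $|\kappa_q|\le2^q(2\sqrt{2\varepsilon})^q=(32\varepsilon)^{q/2}$. Using $\kappa_q(1)=1$, we also get

$$
Q=\kappa_q(1-\varepsilon)=\prod_{i=1}^q\Big(1-\frac\varepsilon{1-x_i}\Big)=e^{-(1+o(1))q^2/n}.
$$

*The remainder.* Let $\mathcal E_{II'}=(-1)^{|I\cap I'|}/M$. From $c_Ic_{I'}^\dagger=\delta_{II'}+(-1)^{|I\cap I'|}c_{I'}^\dagger c_I$ we obtain

$$
bb^\dagger=1+\sum_{I,I'}\mathcal E_{II'}\,c_{I'}^\dagger c_I .
$$

The constant vector is an eigenvector of $\mathcal E$ with eigenvalue $Q$, and it contributes $Qb^\dagger b$. If the other eigenvalues lie in $[-e_-,e_+]$ with $e_\pm\ge0$, then $-e_-\mathsf N\le\mathsf R\le e_+\mathsf N$.

The functions on $q$-sets that are orthogonal to constants are spanned by

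$$
\chi_j(I)=\prod_{l=1}^j\big(\mathbf 1_{2l-1\in I}-\mathbf 1_{2l\in I}\big),\qquad1\le j\le q,
$$

and their images under permutations of the indices. This is the standard decomposition of the Johnson scheme. In $\sum_{I'}\mathcal E_{II'}\chi_j(I')$, the set $I'$ must contain exactly one element of each of the $j$ pairs. Summing over these choices produces the factor $(-2)^j\chi_j(I)$. The eigenvalue of $\chi_j$ is therefore

$$
(-1)^j\pi_jQ_j,\qquad\pi_j=\frac{2^j}M\binom{2n-2j}{q-j},
$$

where $Q_j\in[-1,1]$ is the analogue of $Q$ for $(q-j)$-subsets of $2n-2j$ points. The number $\pi_j$ is the probability that a uniform $q$-set meets each of $j$ given pairs exactly once. It decreases with $j$ and is at most $\varepsilon^j$.

If $\varepsilon\to0$, then $Q_1>0$, since it is the value of a Krawtchouk polynomial to the right of all its roots. So the eigenvalue with $j=1$ lies in $[-\varepsilon,0]$, and the others have modulus at most $\varepsilon^2$. This proves (a).

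If $\varepsilon\to\alpha\in(0,1]$, then $\pi_j\to(\alpha-\alpha^2/2)^j\le2^{-j}$ for each fixed $j$. Also $Q\to0$ and $Q_j\to0$ for each fixed $j$, because the overlap has a unimodal hypergeometric law whose largest atom tends to zero. Since $\pi_j$ decreases with $j$, it follows that $\max_{j\ge1}\pi_j|Q_j|\to0$. This proves (b). ∎
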